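# Parameterized Linear Temporal Logics Meet Recursion: Costs Separate Safe from Unsafe Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On finite systems, Parametric LTL with costs (cPLTL) has the same complexity as LTL, both for model checking and for solving games. We study what remains of this for recursive systems. On higher-order pushdown arenas of a fixed order $n\ge 1$, which correspond to safe recursion schemes, cPLTL games can be solved in $(n+2)$-fold exponential time, just as LTL games. For ordinary pushdown arenas, the problem is 3ExpTime-complete.

Without safety, the existence of a bound becomes undecidable, although LTL remains decidable. This holds for games on schemes of order two with the winning condition $\mathbf G(q\to\mathbf F_{\le x}p)$, and for model checking one fixed scheme of order three, in both cases with unit costs.

Together, these results yield a word language that is generated by an unsafe grammar of order three, but is not accepted by any nondeterministic higher-order pushdown automaton of any order. Hence, safety is a proper restriction for word languages.

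## 1 Introduction

Linear Temporal Logic (LTL) can demand that a request is answered, but it cannot limit the delay. Parametric LTL [2] and PROMPT-LTL [18] add operators for this purpose, as in $\mathbf G(q\to\mathbf F_{\le x}p)$, and ask whether some value of $x$ works for all executions. Zimmermann [26] introduced cPLTL, whose variables bound accumulated cost, and proved that model checking is PSpace-complete and that solving games is 2ExpTime-complete, exactly as for LTL. The proofs use the alternating-color technique of [18] to replace boundedness by liveness, and then recover a bound by pumping.

This last step needs a finite system. A program that pushes arbitrarily many symbols, raises a request, and answers it after emptying its stack is live, but admits no bound. LTL itself copes well with recursion. LTL games are 3ExpTime-complete on pushdown arenas [19]. They are decidable on higher-order pushdown arenas [7], and even on the trees generated by higher-order recursion schemes [20], the standard model of functional programs. Higher-order pushdown automata generate the same trees as the schemes that obey a syntactic restriction called *safety* [17]. Arbitrary schemes correspond to automata with an additional *collapse* operation [16].

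Boundedness has been studied on these models, too. Chatterjee and Fijalkow [10] showed that pushdown $\omega$B-games are decidable. Building on the two-way cost automata of Blumensath et al. [5], Barozzini et al. [4] proved that it is decidable whether an alternating B-automaton accepts the tree of a safe scheme. They left the unsafe case open. Other boundedness problems, namely the diagonal problem [11] and WMSO+U model checking [22], are decidable for all schemes.

An older question is whether safety reduces expressive power. Parys [21] proved that it does for trees and for deterministic automata. For the word languages of nondeterministic grammars, Aehlig et al. [1] proved that it does not at order two. To the best of our knowledge, the question for word languages has remained open from order three on.

We investigate cPLTL on recursive systems and thereby answer both questions.

First, we solve cPLTL games with any number of cost functions on pushdown arenas of fixed order $n\ge1$ in $(n+2)$-ExpTime, and in $n$-ExpTime for a fixed formula. Decidability could also be derived from [4]. The new part is the complexity, which matches the upper bounds for LTL.

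Second, we show that games on unsafe schemes of order two are undecidable for the fixed formula $\mathbf G(q\to\mathbf F_{\le x}p)$ and unit costs. This answers the question of Barozzini et al. negatively. The reduction uses a recursive procedure that returns numbers and keeps the result of one call while making a second one. It never tests these numbers. Nevertheless, if a player can keep them bounded, then the maximal results form a grid on which a tiling can be enforced.

Third, we give a single scheme of order three for which PROMPT-LTL model checking is undecidable.

Fourth, we conclude that the word language of this scheme is not accepted by any nondeterministic higher-order pushdown automaton. Order three is the least possible by [1]. This argument uses costs rather than time, since the $\varepsilon$-transitions of an automaton have to be free.

Section 2 introduces the logic and the systems. Section 3 adapts the alternating-color technique, and Section 4 solves higher-order pushdown games. Sections 5 and 6 contain the undecidability results, and Section 7 contains the separation.

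## 2 Parametric LTL with Costs on Recursive Systems

Fix a dimension $d$. The formulas of cPLTL (called mult-cPLTL in [26] if $d>1$) are
$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf F_{\le_i x}\varphi\mid\mathbf G_{\le_i y}\varphi ,$$
where $1\le i\le d$ and no variable occurs with both $\mathbf F$ and $\mathbf G$. We omit $i$ if $d=1$. The size $|\varphi|$ is the number of subformulas.

A cost-trace $w_0c_0w_1c_1\cdots$ alternates sets $w_m$ of propositions and vectors $c_m\in\mathbb N^d$. A valuation $\alpha$ maps variables to natural numbers. The formula $\mathbf F_{\le_i x}\psi$ holds at position $m$ if $\psi$ holds at some $m'\ge m$ for which the $i$-th entry of $c_m+\dots+c_{m'-1}$ is at most $\alpha(x)$. Dually, $\mathbf G_{\le_i y}\psi$ requires $\psi$ at every $m'\ge m$ for which this entry is at most $\alpha(y)$. The other operators have their LTL semantics. Raising $\alpha(x)$ or lowering $\alpha(y)$ preserves satisfaction. PROMPT-LTL is the case with $d=1$, unit costs, one variable, and no parameterized always operator.

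An *arena* is a possibly infinite directed graph with an initial vertex and without dead ends. Each vertex belongs to Player 0 (she) or Player 1 (he) and carries propositions, and each edge carries a cost vector. Player 0 *wins* the game $(\mathcal A,\varphi)$ if there are a valuation $\alpha$ and a strategy for her such that every consistent play satisfies $\varphi$ with respect to $\alpha$. Solving the game means deciding whether she wins. *Model checking* is the case where Player 1 owns every vertex. A *history* is a finite prefix of a play.

**Pushdown arenas.** A 0-stack is a letter of a finite alphabet, and a $k$-stack is a non-empty sequence of $(k-1)$-stacks. The operations on $n$-stacks are the following, for $1\le k\le n$.

- $\mathrm{rew}_\gamma$ replaces the topmost letter by $\gamma$.
- $\mathrm{push}_k$ duplicates the topmost $(k-1)$-stack.
- $\mathrm{pop}_k$ removes the topmost $(k-1)$-stack. It is applicable only if the topmost $k$-stack has at least two elements.

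A *pushdown arena of order $n$* is given by finitely many states, each with an owner and propositions, and finitely many rules $(s,\gamma,\mathit{op},s')$, each with a cost vector in binary. Its vertices are pairs of a state and an $n$-stack. The rule applies in state $s$ with topmost letter $\gamma$, executes $\mathit{op}$, and leads to $s'$. The initial stack contains a single letter. To exclude dead ends, every pair $(s,\gamma)$ must have a rule that is not a pop. Arenas of order 0 are finite.

**Recursion schemes.** Simple types are built from the type $o$ of trees. The type $o$ has order 0, and $\beta_1\to\dots\to\beta_r\to o$ with $r\ge1$ has order one more than the largest order of a $\beta_i$. A *scheme* has finitely many typed nonterminals, each with one rule $A\,x_1\cdots x_r\to t$. Here, $t$ is a term of type $o$ built by application from the parameters, the nonterminals, and tree constructors, called terminals. The order of the scheme is the largest order of a nonterminal.

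Unfolding the rules from the start symbol yields a tree. Our schemes generate trees without leaves, which become arenas once each terminal is given an owner and propositions. All their edges have cost one.

Safety essentially forbids an argument of order $k$ to contain a parameter of order below $k$. We use it only through its equivalence with higher-order pushdown automata [14, 17].

## 3 The Alternating-Color Technique on Infinite Arenas

On an infinite arena, the distance between color changes has to be bounded explicitly. We use two ways of counting.

Consider a sequence of natural numbers, called *ranks*, and an odd number $j$. An infix is *$j$-low* if all its entries are at most $j$. Its *$j$-weight* is the number of entries equal to $j$. The *value* of the sequence is the supremum of the $j$-weights of $j$-low infixes, over all odd $j$. In other words, there is a counter for each odd $j$, which rank $j$ increments and larger ranks reset. These are the usual hierarchical counters.

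Next, let $T$ be a finite set of *tracks* and let $R_0R_1\cdots$ be a sequence of relations $R_m\subseteq T\times\{0,1\}\times T$. A *thread* is a finite or infinite sequence of edges $(t_m,b_m,t_{m+1})\in R_m$ for consecutive $m$, starting anywhere. An edge with $b_m=1$ is a *mark*. The *value* of $R_0R_1\cdots$ is the supremum of the numbers of marks on its threads.

A *rank game* of order $n$ is a pushdown arena of order $n$ whose rules carry a color in $\mathbb N$ and a rank. In a *thread game*, they carry a color and a relation. A strategy for Player 0 is *$N$-winning* if, in every consistent play, the largest color seen infinitely often is even and the value is at most $N$. She *wins* if she has an $N$-winning strategy for some $N$. The size of a game is the number of states, letters, and rules, plus the largest color, plus the largest rank or $|T|$.

The first lemma follows the idea of Colcombet and Fijalkow [12] of reading a deterministic $\omega$-automaton as a counter automaton.

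**Lemma 1.** *A thread game of size $M$ with tracks $T$ can be turned, in time $M^{O(1)}2^{\mathrm{poly}(|T|)}$, into a rank game that Player 0 wins if and only if she wins the thread game. The order and the colors are unchanged, and the ranks are in $O(|T|)$.*

*Proof.* A Büchi automaton with $O(|T|)$ states can guess a thread with infinitely many marks. By determinization [23] and complementation, we obtain a deterministic max-parity automaton $\mathcal D$ that accepts the sequences without such a thread. It has $2^{O(|T|\log|T|)}$ states and $O(|T|)$ priorities, which we place on transitions. Take the product of the game with $\mathcal D$ and use the priorities as ranks. It suffices to bound each of the two values of a play by a function of the other.

Let the rank value be at most $N$, and let there be $h$ odd ranks. Then fewer than $(N+1)^h$ adjacent infixes can all have an odd maximal rank. This follows by induction on $h$: at most $N$ of the infixes contain the largest odd rank, and these split the others into at most $N+1$ groups.

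Suppose that a thread has more than $|\mathcal D|\,|T|\,(N+1)^h$ marks. Then $(N+1)^h+1$ of them start in the same track and the same state of $\mathcal D$. Repeating the infix between two successive such positions forever creates a thread with infinitely many marks. So $\mathcal D$ rejects, and the infix has an odd maximal rank. This gives $(N+1)^h$ adjacent infixes of this kind, a contradiction.

Conversely, let the thread value be at most $N$. The *profile* of an infix is the set of triples $(t,b,t')$ such that some thread crosses it from $t$ to $t'$, where $b$ tells whether that thread has a mark. Suppose that a $j$-low infix has a $j$-weight that is sufficiently large in terms of $N$, $T$, and $\mathcal D$. By Ramsey's theorem, it contains $|T|(N+1)$ adjacent infixes that contain rank $j$, loop on the same state of $\mathcal D$, and have the same profile.

Repeating the first of them forever yields a rejected sequence. Hence the profile, viewed as a graph on $T$, has a cycle of length at most $|T|$ through a marked edge. Following this cycle across all the infixes gives a thread with $N+1$ marks, a contradiction. ∎

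**Lemma 2.** *Given a pushdown arena $\mathcal A$ of order $n$ and a cPLTL formula $\varphi$, one can construct in time $|\mathcal A|^{O(1)}2^{2^{O(|\varphi|)}}$ a rank game of order $n$ that Player 0 wins if and only if she wins $(\mathcal A,\varphi)$.*

*Proof.* We adapt [18, 26]. Drop unused dimensions, so that $d\le|\varphi|$. By storing the last rule in the state, we add propositions $\kappa_i$ telling whether the last step had positive cost in dimension $i$. By monotonicity, the variables of always operators can be set to zero. Then $\mathbf G_{\le_i y}\psi$ is equivalent to $\psi\wedge\mathbf X(\kappa_i\,\mathbf R\,(\kappa_i\vee\psi))$, so we may assume that no such operator occurs.

Take fresh propositions $p_1,\dots,p_d$. Let $\mathrm{rel}(\varphi)$ be the LTL formula obtained by recursively replacing $\mathbf F_{\le_i x}\psi$ by
$$\big(p_i\to p_i\,\mathbf U\,(\neg p_i\,\mathbf U\,\mathrm{rel}(\psi))\big)\wedge\big(\neg p_i\to\neg p_i\,\mathbf U\,(p_i\,\mathbf U\,\mathrm{rel}(\psi))\big).$$
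It has a deterministic parity automaton of size $2^{2^{O(|\varphi|)}}$.

We build a thread game with tracks $1,\dots,d$ that runs this automaton in its states. Initially, all $p_i$ are false. Each move of $\mathcal A$ has color 0 and the unmarked identity relation. It is followed by a move in which Player 0 chooses which $p_i$ to flip. This second move takes its color from the automaton. It has an edge from $i$ to $i$ if $p_i$ is not flipped, and the edge is a mark if the move of $\mathcal A$ had positive cost in dimension $i$.

Assume that she wins $(\mathcal A,\varphi)$ with all variables at most $k$. She follows her strategy, and flips $p_i$ whenever track $i$ has collected $k+1$ marks since the last flip or the start. The value is at most $k+1$. An infix of cost at most $k$ in dimension $i$ contains at most one flip of $p_i$. By structural induction, $\mathrm{rel}(\psi)$ therefore holds wherever $\psi$ does, so she wins the thread game.

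Conversely, take an $N$-winning strategy, and let $W$ be the largest cost. An infix witnessing $\mathrm{rel}(\mathbf F_{\le_i x}\psi)$ has at most one flip of $p_i$ before its last step. Thus its cost in dimension $i$ is at most $(2N+2)W$. By structural induction, all consistent plays satisfy $\varphi$ when every variable has this value.

An application of Lemma 1 completes the proof. ∎

## 4 Games on Higher-Order Pushdown Arenas

**Theorem 1.** *Fix $n\ge1$. Solving cPLTL games on pushdown arenas of order $n$ is in $(n+2)$-ExpTime, and it is 3ExpTime-complete for $n=1$. For every fixed formula the problem is in $n$-ExpTime, and it is $n$-ExpTime-hard for $\mathbf Fp$.*

We lower the order by Walukiewicz's method [25], applied to the outermost stack as in [9]. At a push, Player 0 claims how the call may return, and Player 1 either enters or skips the call. Our claims contain no counter values. Instead, threads run along the claims and count the increments that will happen after returning.

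Summaries of calls also underlie the treatment of two-way cost automata in [5]. Comparing hierarchical counters in a single linear order is an idea from [13].

**Lemma 3.** *A rank game of order $n\ge1$ and size $M$ can be turned, in time $2^{\mathrm{poly}(M)}$, into a thread game of order $n-1$ that Player 0 wins if and only if she wins the rank game. It has $\mathrm{poly}(M)$ tracks and no new colors except 0 and 1.*

*Proof.* A *label* is a pair of a color and a rank. The label of a sequence of rules is the componentwise maximum of their labels. By splitting rules in two, we may assume that all $\mathrm{push}_n$ and $\mathrm{pop}_n$ rules have label $(0,0)$.

An *exit* is a pair $e=(s_e,\ell_e)$ of a state and a label, and its rank is that of $\ell_e$. Let $E$ be the set of exits, and put $\ell\cdot e=(s_e,\max(\ell,\ell_e))$.

A *completion* of a history $h$ is a continuation that ends with the first $\mathrm{pop}_n$ taking the $n$-stack below its height at $h$. Its exit consists of the state it reaches and its label. A *call* is a $\mathrm{push}_n$ followed by a completion. A call leaves the stack unchanged.

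**The construction.** A position of the thread game consists of an $(n-1)$-stack and a triple $(s,K,b)$. Here, $s$ is a state, $K\subseteq E$ is a *claim*, and the bit $b$ tells whether $\mathrm{pop}_n$ is applicable. Initially, $K=\emptyset$ and $b=0$. In each *round*, the owner of $s$ picks an applicable rule, say with target $s'$ and label $\ell$. There are three cases.

1. The operation is neither $\mathrm{push}_n$ nor $\mathrm{pop}_n$. It is executed, and Player 0 picks $K'$ with $\ell\cdot K'\subseteq K$. The round has label $\ell$ and leads to $(s',K',b)$.
2. The operation is $\mathrm{pop}_n$. The play moves to a sink, which has color 0 if $(s',(0,0))\in K$ and color 1 otherwise. All relations from here on are empty.
3. The operation is $\mathrm{push}_n$. Player 0 picks $K'\subseteq E$ and, for each $e\in K'$, a claim $K_e$ with $\ell_e\cdot K_e\subseteq K$. Player 1 may *enter*, which has label $(0,0)$ and leads to $(s',K',1)$. Or he may *skip* with some $e\in K'$, which has label $\ell_e$ and leads to $(s_e,K_e,b)$.

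In Cases 1 and 3, the color and the rank of the round are those of its label. The tracks are the pairs $(j,f)$ with $j$ an odd rank and $f\in E\cup\{\bullet\}$. The relation of the round has the following edges.

- **(E1)** If the round has rank at most $j$, there is an edge from $(j,\bullet)$ to itself. It is a mark if the rank equals $j$.
- **(E2)** In Case 1 and when skipping, let $\ell'$ be the label of the round. For each $f$ in the new claim, there is an unmarked edge from $(j,\ell'\cdot f)$ to $(j,f)$.
- **(E3)** When entering, for all $e\in K'$ and all $g\in K_e$ of rank at most $j$, there is an edge from $(j,\ell_e\cdot g)$ to $(j,e)$. It is a mark if $g$ has rank $j$.

The last move of a round carries its color and relation. Its other moves have color 0 and the unmarked identity. As $|E|$ is polynomial in $M$, the game has the required size.

**From the rank game to the thread game.** Let $\sigma$ be $N$-winning in the rank game. All histories and completions in this part are consistent with $\sigma$.

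For a history $h$, let $c(h)$ be the vector of counter values: its entry for an odd $j$ is the $j$-weight of the longest $j$-low suffix of $h$. We order these vectors lexicographically, with larger $j$ more significant. Let $c_j(h)$ be the restriction to the indices at least $j$. Appending a $j$-low sequence to $h$ does not decrease $c_j(h)$, and increases it if the sequence contains rank $j$.

Let $K(h)$ be the set of exits of completions of $h$. For $f\in K(h)$, let $h[f]$ be an extension of $h$ by a completion with exit $f$ that maximizes $c$. It exists because all entries are at most $N$, and it also maximizes every $c_j$.

In the thread game, Player 0 maintains a history $h$, picks her rules according to $\sigma$, and claims $K(h)$. At a push extending $h$ to $h'$, she declares $K'=K(h')$ and $K_e=K(h'[e])$. She continues with $h'$ if Player 1 enters, and with $h'[e]$ if he skips with $e$.

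The required inclusions hold, and the sink of color 1 is never reached. If no sink is reached, the rounds partition a play consistent with $\sigma$ into finite infixes with the same labels. So the parity condition holds. Moreover, a thread of (E1)-edges spans a $j$-low infix of a history, so it has at most $N$ marks.

For the other threads, give the track $(j,f)$ the potential $c_j(h[f])$, where $h$ is the current history. Along an (E2)-edge, the potential does not increase. Indeed, a completion of the new history with exit $f$ yields a completion of the old one with exit $\ell'\cdot f$.

For an (E3)-edge, let $h''=h'[e]$. Then $h''[g]$ extends $h$ by a completion with exit $\ell_e\cdot g$, and its part after $h''$ is $j$-low. Hence
$$c_j(h[\ell_e\cdot g])\ \ge\ c_j(h''[g])\ \ge\ c_j(h'[e]),$$
and the second inequality is strict if the edge is a mark. There are at most $(N+1)^M$ potentials, which bounds the number of marks. Thus Player 0 wins the thread game.

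**From the thread game to the rank game.** Let $\tau$ be $N$-winning in the thread game. For each history $h$ of the rank game, Player 0 maintains a history $\hat h$ consistent with $\tau$. In it, the pending pushes of $h$ are entered and the maximal calls of $h$ are skipped. She picks her rules as $\tau$ does after $\hat h$.

A rule other than $\mathrm{pop}_n$ extends $\hat h$ by one round, in which a $\mathrm{push}_n$ is entered. Now suppose that a $\mathrm{pop}_n$ with target $s'$ finishes a call $u$. The *components* of $u$ are the maximal proper subcalls and the remaining single rules between its push and its pop. They correspond to the last rounds of $\hat h$. Since $\tau$ is winning, $(s',(0,0))$ belongs to the current claim. Going backwards through the inclusions of Cases 1 and 3, we obtain:

> $(*)$ After the push of $u$, and after each component of $u$, the exit of the rest of $u$ belongs to the claim made there.

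In particular, the exit $e$ of $u$ belongs to the set $K'$ declared at its push. Player 0 cuts $\hat h$ back to that round and lets Player 1 skip with $e$. This defines her strategy.

An infinite play has infinitely many prefixes $h$ that do not end strictly inside one of its calls. The corresponding $\hat h$ extend each other and converge to a play consistent with $\tau$. Its rounds partition the given play into finite infixes with the same labels. So the parity condition holds.

It remains to bound the value. Fix an odd $j$, and drop it from "$j$-low" and "$j$-weight". The (E1)-edges give:

> $(**)$ Among consecutive low rounds of any $\hat h$, at most $N$ have rank $j$.

For a call or a single rule $u$, let $\mu(u)$ be the weight of its longest low suffix. We claim that
$$\mu(u)\le(N+1)^{2N+2}.\tag{1}$$

If $u$ is a call, then $\mu(u)$ is the sum of $\mu$ over its last non-low component and all later components. If $u$ is low, the sum ranges over all components. By $(**)$, at most $N+1$ summands are positive.

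Starting from a call $u_0$ with $\mu(u_0)>0$, let $u_{l+1}$ be a component of $u_l$ with the largest summand. This ends in a single rule $u_m$ with $\mu(u_m)=1$. Call $l$ *branching* if $u_l$ has another positive summand. We have $\mu(u_l)\le(N+1)\mu(u_{l+1})$ if $l$ is branching, and $\mu(u_l)=\mu(u_{l+1})$ otherwise.

Let $h$ be the history ending with the push of $u_{m-1}$. Then $\hat h$ enters $u_0,\dots,u_{m-1}$. There are two kinds of branching indices $l<m-1$.

- *A positive summand comes after $u_{l+1}$.* Consider the thread in $\hat h$ that, at the level of each $u_l$, follows the exit of the rest of $u_l$. It passes the components before $u_{l+1}$ by (E2). It enters $u_{l+1}$ by (E3), where $e$ is the exit of $u_{l+1}$ and $g$ is the exit of the rest of $u_l$ after $u_{l+1}$. These edges exist by $(*)$ and because that rest is low. Each index of this kind contributes a mark, so there are at most $N$ of them.
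- *A positive summand comes before $u_{l+1}$.* Then $u_{l+1}$ is low. Let $u_k$ be the first low call of the chain, so that $l\ge k-1$. All rounds of $\hat h$ inside $u_k$ are low, and each index $l\ge k$ of this kind contributes a different round of rank $j$. By $(**)$, there are at most $N+1$ indices of this kind.

Together with $l=m-1$, at most $2N+2$ indices are branching. This proves (1).

Finally, consider a low suffix of an arbitrary history $h$. The rounds of $\hat h$ cut $h$ into calls and single rules. The suffix consists of a suffix of one such piece, followed by low pieces. By $(**)$, at most $N$ of the latter have positive weight. By (1), the suffix has weight at most $(N+1)^{2N+3}$. Thus Player 0 wins the rank game. ∎

**Lemma 4.** *For fixed $n\ge1$, deciding whether Player 0 wins a rank game of order $n$ is in $n$-ExpTime.*

*Proof.* For order 0, we use the standard argument for finite arenas (cf. [6, 13]). Consider the Streett condition requiring that both the largest color and the largest rank seen infinitely often are even. Every $N$-winning strategy satisfies it.

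Conversely, if Player 0 wins the Streett game, then she does so with finite memory. The value of a consistent play is then at most the number of pairs of a vertex and a memory state. Otherwise, Player 1 could forever repeat a cycle whose maximal rank is odd. A Streett game of size $m$ with $k$ pairs can be solved in time $(mk)^{O(k)}$ [24].

For order $n$, apply Lemmas 3 and 1 alternately, $n$ times each. The result is a rank game of order 0 and $n$-fold exponential size. Its colors and ranks are only $(n-1)$-fold exponential, that is, polynomial if $n=1$. Hence it can be solved in $n$-fold exponential time. ∎

We can now prove the theorem.

*Proof of Theorem 1.* The upper bounds follow from Lemmas 2 and 4. The lower bounds hold already for LTL games on pushdown arenas [19] and for reachability games of order $n$ [8]. ∎

## 5 Games on Recursion Schemes

For a fixed valuation, a cPLTL game on the tree of a scheme has an $\omega$-regular winning condition, so it is decidable [20]. The existence of a suitable valuation is not decidable.

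**Theorem 2.** *It is undecidable whether Player 0 wins the game with unit costs and winning condition $\mathbf G(q\to\mathbf F_{\le x}p)$ on the tree of a given recursion scheme of order two.*

We first encode tilings by finite models of certain clauses over $\mathbb N$. Then we characterize the existence of a finite model by a recursive game, and finally we write this game as a scheme.

A *program* $\Pi$ is a finite set of *clauses*
$$P_i(x_1,\dots,x_4)\wedge P_j(y_1,\dots,y_4)\ \to\ H_1\vee H_2\vee H_3\vee H_4$$
over predicates $P_0,P_1,\dots$. The eight variables are distinct, so a clause cannot compare numbers. Each *head* $H_r$ has the form $P_l(t_1,\dots,t_4)$, where every term is $0$, $z$, or $z+1$ for one of the variables $z$.

A *fact* is an atom $P_i(v_1,\dots,v_4)$ with entries in $\mathbb N$, and its *height* is its largest entry. A *model* of $\Pi$ is a set of facts that contains $P_0(0,0,0,0)$ and satisfies all instances of all clauses.

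**Lemma 5.** *It is undecidable whether a program has a finite model.*

*Proof.* We reduce from square tiling. An instance consists of tiles $1,\dots,m$, a horizontal and a vertical compatibility relation, and four sets of tiles allowed on the left, right, bottom, and top border. A solution tiles $\{0,\dots,n\}^2$, for some $n$, subject to these constraints. Solvability is undecidable, since the rows can encode a halting computation of a Turing machine, padded to a square (cf. [15]).

We write $C(s,t)$ for $P_0(s,t,\cdot,\cdot)$. The last two arguments are $0$ in a head and unused variables in a premise. A missing second premise is filled in by $P_0$ with fresh variables, and heads are repeated to obtain four.

For each tile $t$, there are predicates $T_t$ and $O_t$. The following clauses assign a tile to each pair of $C$-facts:
$$C(x,y)\wedge C(u,v)\to O_1(x,y,u,v),$$
$$O_t(x,y,u,v)\to T_t(x,y,u,v)\vee O_{t+1}(x,y,u,v).$$
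For $t=m$, the last head is omitted.

If $t'$ may not be the right neighbor of $t$, we add
$$T_t(x,y,u,v)\wedge T_{t'}(x',y',u',v')\to C(u{+}1,v')\vee C(u'{+}1,v)\vee C(x',y)\vee C(x{+}1,y'{+}1).\tag{2}$$
If $t'$ may not be the upper neighbor of $t$, we add
$$T_t(x,y,u,v)\wedge T_{t'}(x',y',u',v')\to C(x{+}1,y')\vee C(x'{+}1,y)\vee C(u',v)\vee C(u{+}1,v'{+}1).\tag{3}$$
Finally, if $t$ is not allowed on the left, right, bottom, or top border, then $T_t(x,y,u,v)$ implies $C(0,y{+}1)$, $C(x{+}1,0)$, $C(0,v{+}1)$, or $C(u{+}1,0)$, respectively.

Suppose that there is a solution on $\{0,\dots,n\}^2$. Let $P_0(x,y,0,0)$ hold if $x+y\le n$. Let $T_t(x,y,u,v)$ hold if $(x,y,u,v)\le(i,n-i,j,n-j)$ componentwise for some cell $(i,j)$ with tile $t$. Let $O_t$ be the union of the $T_{t'}$ with $t'\ge t$. This set of facts is finite, and it satisfies the assignment clauses and the border clauses.

For (2), let the premises be witnessed by the cells $(i,j)$ and $(i',j')$. The second is not the right neighbor of the first. Hence $j<j'$, or $j'<j$, or $i'\le i$, or $i'\ge i+2$. These four cases make the four heads true, in this order. For example, the last one gives $x+1+y'+1\le i+2+n-i'\le n$. Clause (3) is symmetric.

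Conversely, take a finite model. Its $C$-facts form a finite non-empty subset of $\mathbb N^2$. List the componentwise maximal elements of this set as $(x_0,y_0),\dots,(x_n,y_n)$, with
$$x_0<\dots<x_n\qquad\text{and}\qquad y_0>\dots>y_n.$$
Every $C$-fact lies below one of them. Therefore, none of the following is in the model:
$$C(x_i{+}1,y_i),\quad C(x_{i+1},y_i),\quad C(x_i{+}1,y_{i+1}{+}1),\quad C(0,y_0{+}1),\quad C(x_n{+}1,0).$$
The first two lie strictly above $(x_i,y_i)$. A maximal element $(x_k,y_k)$ above the third would satisfy $i<k<i+1$. The last two exceed the largest value of a coordinate.

By the assignment clauses, each cell $(i,j)$ has a tile $t$ such that $T_t(x_i,y_i,x_j,y_j)$ holds. Choose one. For the cells $(i,j)$ and $(i+1,j)$, all heads of (2) are among the excluded facts, so their tiles are compatible. In the same way, (3) gives vertical compatibility, and the last two excluded facts give the border constraints. ∎

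The *query game* of $\Pi$ consists of one main query. Every query is played as follows, and it ends as soon as it is answered.

1. Player 1 either answers $P_0(0,0,0,0)$, or opens a subquery and waits for its answer $f$.
2. He either answers $f$, or opens a second subquery and waits for its answer $g$.
3. He either answers $g$, or names a clause whose premises have the predicates of $f$ and $g$. In the latter case, Player 0 picks a head. The answer is this head, instantiated with the entries of $f$ and $g$.

A play may be infinite. A strategy for Player 0 is *$N$-bounded* if no consistent play answers the main query with a fact of height greater than $N$.

**Lemma 6.** *Player 0 has an $N$-bounded strategy for some $N$ if and only if $\Pi$ has a finite model.*

*Proof.* Given a finite model, she always picks a head that is true in it. By induction, all answers belong to the model.

Conversely, let $\sigma$ be $N$-bounded. For a history $h$ that is consistent with $\sigma$ and ends by opening a query, let $D(h)$ be the set of answers that this query receives in continuations consistent with $\sigma$. Player 1 may pass on the answer of either subquery unchanged. Hence $D(h')\subseteq D(h)$ whenever $h'$ opens a subquery of the query opened by $h$. In particular, all these sets are contained in the set of the main query, which is finite.

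Choose $h$ such that $D=D(h)$ is minimal under inclusion. Then $D(h')=D$ for every consistent $h'$ that opens a subquery of this query.

The set $D$ contains $P_0(0,0,0,0)$. Let $f,g\in D$ match the premises of a clause. After $h$, let Player 1 open a subquery. Its set of possible answers is $D$, so some consistent continuation answers it with $f$. Let him then open the second subquery. Its set of possible answers is again $D$, so some consistent continuation answers it with $g$. Now he names the clause. The head chosen by $\sigma$ answers the query opened by $h$, so it belongs to $D$. Thus $D$ is a finite model. ∎

It remains to write the query game in continuation-passing style.

*Proof of Theorem 2.* Let $\Pi$ use the predicates $P_0,\dots,P_m$. We use a terminal $\mathsf{some}$ of arity four, owned by Player 0. Player 1 owns terminals $\mathsf{all}$ of the required arities and unary terminals $a$, $q$, and $p$. The propositions $q$ and $p$ hold exactly at the terminals of the same name.

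The tuples $\bar x$ and $\bar y$ consist of four parameters of type $o$. The tuple $\bar k=k_0\cdots k_m$ consists of parameters of type $o\to o\to o\to o\to o$. The rules are
$$\begin{aligned}
\mathit{Start}&\to \mathit{Ask}\ \mathit{Top}\cdots \mathit{Top}\\
\mathit{Top}\ \bar x&\to\mathsf{all}\,(q\,x_1)\,(q\,x_2)\,(q\,x_3)\,(q\,x_4)\\
Z&\to p\,Z\\
\mathit{Ask}\ \bar k&\to\mathsf{all}\,(k_0\,Z\,Z\,Z\,Z)\,\big(\mathit{Ask}\,(\mathit{One}_0\,\bar k)\cdots(\mathit{One}_m\,\bar k)\big)\\
\mathit{One}_i\ \bar k\,\bar x&\to\mathsf{all}\,(k_i\,\bar x)\,\big(\mathit{Ask}\,(\mathit{Two}_{i0}\,\bar k\,\bar x)\cdots(\mathit{Two}_{im}\,\bar k\,\bar x)\big)\\
\mathit{Two}_{ij}\ \bar k\,\bar x\,\bar y&\to\mathsf{all}\,(k_j\,\bar y)\ c_1\cdots c_r .
\end{aligned}$$
There is one term $c_s=\mathsf{some}\,\tilde H_1\cdots\tilde H_4$ for each clause with premises $P_i$ and $P_j$. A head $H=P_l(t_1,\dots,t_4)$ is translated to $\tilde H=k_l\,t_1\cdots t_4$, where $0$ is read as $Z$ and $z+1$ as $a\,z$. The scheme has order two.

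The number $v$ is represented by $a^vZ$. A term $\mathit{Ask}\,\bar k$ opens a query, and applying $k_i$ to four numbers answers it with a $P_i$-fact. The rules for $\mathit{Ask}$, $\mathit{One}$, and $\mathit{Two}$ are the three steps of a query. So the generated tree is the query game, followed by a final phase once the main query is answered.

In that phase, Player 1 picks an entry $v$ of the answer, and the play continues with $q\,a^v\,p^\omega$. This is the only request of the play, and its waiting time is $v+1$. Plays that never answer the main query contain no request. Hence Player 0 wins with $\alpha(x)=N+1$ if and only if she has an $N$-bounded strategy. Lemmas 5 and 6 complete the proof. ∎

Safety is violated by the arguments $\mathit{Two}_{ij}\,\bar k\,\bar x$, which keep the first answer during the second subquery.

An alternating B-automaton accepts a tree if Player 0 wins its acceptance game with some uniform bound on the counters [4].

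**Corollary 1.** *It is undecidable whether an alternating B-automaton accepts the tree of a scheme of order two. This holds even for automata with one state, a trivial parity condition, and one counter that is never reset.*

*Proof.* On the tree above, let the automaton branch existentially at $\mathsf{some}$ and universally elsewhere, and let it increment its counter at $a$. It accepts if and only if Player 0 has an $N$-bounded strategy for some $N$. ∎

## 6 Model Checking Recursion Schemes

With one more order, Player 0 is no longer needed, and the scheme can be fixed.

**Theorem 3.** *There is a recursion scheme $\mathcal U$ of order three such that it is undecidable whether its tree satisfies a given PROMPT-LTL formula with respect to some valuation.*

A path of $\mathcal U$ will list all outcomes of a strategy for Player 1, one after another. This is the usual passage from trees to their frontiers, which raises the order by one (see [3]). To make the scheme independent of $\Pi$, we treat the index of a predicate as a fifth number and print every clause that is used.

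Terms of type $o\to o$ represent sets of words. Letters are unary terminals, and a binary terminal $\mathsf{br}$ represents choice. We write $\varepsilon$, $s\cdot t$, and $s+t$ for applications of nonterminals with the rules
$$\varepsilon\,z\to z,\qquad (s\cdot t)\,z\to s\,(t\,z),\qquad (s+t)\,z\to\mathsf{br}\,(s\,z)\,(t\,z).$$
They represent the empty word, concatenation, and union.

A *shape* $\theta=(\theta_1,\dots,\theta_4)$ lists the argument tuples of four heads. There are finitely many shapes, and we use each of them as a letter. The other letters are $a$, $q$, $p$, $\#$, and $\dashv$. When $\theta_r$ is used as a tuple of arguments, $0$ is read as $\varepsilon$ and $z+1$ as $a\cdot z$.

In the rules below, $\bar x=x_0\cdots x_4$, $\bar y=y_0\cdots y_4$, and $\bar z=z_1\cdots z_4$ consist of parameters of type $o\to o$. The parameter $k$ takes five such arguments and returns a term of type $o\to o$. Except in the first line, a final argument of type $o$ is left implicit.
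$$\begin{aligned}
\mathit{Start}&\to\mathit{Ask}\ \mathit{Top}\ \mathit{End},\qquad \mathit{End}\to\mathsf{end}\ \mathit{End}\\
\mathit{Top}\ \bar x&\to\textstyle\sum_{i=1}^4 q\cdot x_i\cdot p\\
\mathit{Ask}\ k&\to k\,\varepsilon\,\varepsilon\,\varepsilon\,\varepsilon\,\varepsilon+\mathit{Ask}\,(\mathit{One}\,k)\\
\mathit{One}\ k\,\bar x&\to k\,\bar x+\mathit{Ask}\,(\mathit{Two}\,k\,\bar x)\\
\mathit{Two}\ k\,\bar x\,\bar y&\to k\,\bar y+\mathit{Pick}\ k\,\bar x\,\bar y\,\varepsilon\,\varepsilon\,\varepsilon\,\varepsilon\\
\mathit{Pick}\ k\,\bar x\,\bar y\,\bar z&\to\textstyle\sum_{r=1}^4\mathit{Pick}\ k\,\bar x\,\bar y\,z_1\cdots(a\cdot z_r)\cdots z_4\\
&\qquad+\textstyle\sum_\theta\ \rho_\theta\cdot(k\,z_1\,\theta_1)\cdot(k\,z_2\,\theta_2)\cdot(k\,z_3\,\theta_3)\cdot(k\,z_4\,\theta_4).
\end{aligned}$$
Here, $\rho_\theta$ abbreviates the concatenation $\theta\,x_0\#y_0\#z_1\#z_2\#z_3\#z_4\dashv$. This defines $\mathcal U$. The parameter $k$ has order two, so $\mathcal U$ has order three.

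Let $L$ be the set of words read on paths from the root to the first $\mathsf{end}$, ignoring $\mathsf{br}$ and $\mathsf{end}$. Equivalently, $L$ is the language of the order-three word grammar in which $\mathsf{br}$ is nondeterministic choice.

Every word of $L$ factorizes uniquely into *blocks* $q\,a^v\,p$, where $v$ is called the length of the block, and *records*
$$\theta\,a^i\#a^j\#a^{l_1}\#a^{l_2}\#a^{l_3}\#a^{l_4}\dashv.$$
This record describes the clause with premises $P_i$ and $P_j$ and heads $P_{l_1}(\theta_1),\dots,P_{l_4}(\theta_4)$. Let $R_\Pi$ be the regular language of all concatenations of blocks and of records of clauses of $\Pi$.

**Lemma 7.** *A program $\Pi$ has a finite model if and only if there is an $N$ such that every word in $L\cap R_\Pi$ contains a block of length at most $N$.*

*Proof.* Represent the fact $P_i(v_1,\dots,v_4)$ by the arguments $a^i,a^{v_1},\dots,a^{v_4}$. As before, $\mathit{Ask}\,k$ opens a query, applying $k$ answers it, and $\mathit{Ask}$, $\mathit{One}$, and $\mathit{Two}$ offer the choices of Player 1.

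The nonterminal $\mathit{Pick}$ chooses the predicates and the shape of four heads. It then prints the record of the resulting clause, whose premises have the predicates of the two answers. Membership in $R_\Pi$ says exactly that all these clauses belong to $\Pi$. The four factors after the record continue the game independently, one for each reply of Player 0.

Hence the derivations of words in $L\cap R_\Pi$ correspond to the finite strategy trees of Player 1 in which every leaf answers the main query, together with a choice of one entry at each leaf. The chosen entries are the lengths of the blocks.

If Player 0 has an $N$-bounded strategy, then every such tree has a leaf consistent with it. This leaf yields a block of length at most $N$.

If she has none, then Player 1 can force an answer of height greater than $N$, by determinacy of reachability games. His strategy tree is finite by König's lemma. Choosing the largest entry at each leaf gives a word all of whose blocks have length greater than $N$.

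The claim now follows from Lemma 6. ∎

*Proof of Theorem 3.* Use the terminals as propositions. The arguments that represent numbers contain no choice, so no $\mathsf{br}$ occurs inside a block or a record. Using next operators, we can therefore write an LTL formula $\mathit{bad}_\Pi$ stating that the current letter is a shape, but none of the finitely many records of $\Pi$ starts here. All paths of $\mathcal U$ satisfy
$$\mathbf G\neg\mathsf{end}\ \vee\ \mathbf F\,\mathit{bad}_\Pi\ \vee\ \mathbf F(q\wedge\mathbf F_{\le x}p)$$
with $\alpha(x)=N+1$ if and only if every word in $L\cap R_\Pi$ has a block of length at most $N$. Apply Lemmas 5 and 7. ∎

## 7 Safety for Word Languages

A nondeterministic pushdown automaton of order $n$ has rules as in Section 2, each reading a letter or $\varepsilon$, and a set of accepting states. These automata accept exactly the languages of safe grammars of order $n$, which form the $n$-th level of the OI hierarchy [14]. Arbitrary grammars of order $n$ correspond to nondeterministic collapsible pushdown automata of order $n$ [16].

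**Theorem 4.** *The language $L$ is generated by a word grammar of order three, but it is not accepted by any nondeterministic higher-order pushdown automaton. Thus no safe grammar of any order generates it.*

*Proof.* Suppose that an automaton $\mathcal M$ of order $n\ge1$ accepts $L$. We use this fixed automaton to decide whether a given program $\Pi$ has a finite model.

Construct the product of $\mathcal M$ with a deterministic finite automaton for $R_\Pi$. It accepts $L\cap R_\Pi$. Turn it into a pushdown arena of order $n$, owned entirely by Player 1, as follows.

- A state remembers the letter read by the last rule, if any. It carries the proposition $q$ or $p$ if that letter is $q$ or $p$, respectively.
- Accepting states can move to a sink labeled $\mathsf{end}$. Every state of the product can also move to an unlabeled sink, so there are no dead ends.
- Rules reading $a$ have cost one. All other rules, including the $\varepsilon$-rules, have cost zero.

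The plays reaching $\mathsf{end}$ correspond to the accepting runs. On such a play, the cost from a $q$ to the next $p$ is the length of the block. Hence the arena satisfies
$$\mathbf G\neg\mathsf{end}\ \vee\ \mathbf F(q\wedge\mathbf F_{\le x}p)$$
with $\alpha(x)=N$ if and only if every word in $L\cap R_\Pi$ has a block of length at most $N$.

By Theorem 1, the existence of such an $N$ is decidable. By Lemma 7, this decides whether $\Pi$ has a finite model, contradicting Lemma 5. ∎

## 8 Conclusion

The table compares LTL with cPLTL on the recursive systems considered here.

| Problem | LTL | cPLTL |
|---|---|---|
| Games on pushdown arenas | 3ExpTime-complete | 3ExpTime-complete |
| Games on pushdown arenas of fixed order $n\ge1$ | in $(n+2)$-ExpTime | in $(n+2)$-ExpTime |
| Games on schemes of order at least two | decidable | undecidable |
| Model checking schemes of order at least three | decidable | undecidable |

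On higher-order pushdown arenas, parameters and costs leave the upper bounds for LTL unchanged. On unsafe schemes, a single bounded eventuality leads to undecidability. This difference separates the word languages of the two models from order three on.

Some questions remain. We have not treated cPLTL model checking for unsafe schemes of order two, and we have proved no matching lower bound for the $(n+2)$-ExpTime bound when $n\ge2$. Finally, the language $L$ encodes a universal computation, and it would be interesting to find a simpler language that requires unsafety.
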